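# Time–Memory Limits of Resource Allocation for Multiuser OFDM Over Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy water-filling schedules an OFDM downlink with $J$ users and $K$ subcarriers optimally, using $JK$ channel reads per slot and a few words of memory. This paper determines how far that cost can be reduced when the channels are held in a read-only store, working memory is limited, and decisions are final. The users have independent Rayleigh channels with $L$ equal-power taps, at common random delays spread over $D$ samples, and $J$, $D$, $K$ are polynomially related. For schedulers with $T$ reads and $S$ bits of memory, three results are proved without any complexity hypothesis: i) if $L=\Omega(\log K)$ and $S$ is at most a small power of $K$, coming within $o(1/\log J)$ nats per subcarrier of the optimal ergodic sum rate requires $TS=\Omega(JD)$; ii) this bound is attained up to polylogarithmic factors, and its condition on $L$ is sharp, since $L=o(\log K)$ permits time $(J+K)K^{o(1)}$ with memory $K^{o(1)}$; and iii) if $L=\omega(\log K)$, subcarriers are decided in a fixed order, $T\ge D$, and $\ln^4K\le S\le D/\ln^5K$, then the least loss with $TS=DJ^{\theta}$, $0<\theta<1$, is $\ln(1/\theta)+o(1)$ nats per subcarrier.**

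***Index Terms*—Lower bounds, multiuser diversity, OFDM, resource allocation, time–space tradeoffs.**

## I. Introduction

A scheduler for orthogonal frequency division multiplexing (OFDM) must reassign its subcarriers whenever the channels change, so its cost per slot matters along with the rate it achieves. Wang and Giannakis [11] showed that, under continuous fading and an average power budget, a simple rule is almost surely optimal. Their *greedy water-filling* evaluates one link quality indicator for each of $J$ users on each of $K$ subcarriers, and gives every subcarrier to its best user. A scheme with the same $O(JK)$ cost was derived in [12].

Later studies of complexity have mostly separated NP-hard static formulations from polynomial ones [8], [9], [13]. For the downlink sum rate, the algorithm in [8] again makes $JK$ comparisons. This count looks unavoidable if the $JK$ gains are unrelated numbers. In the model of [11], however, they are generated by $L$ taps per user, and $L$ can be far smaller than $K$ [3]. The channel state then consists of only $JL$ numbers, so its size gives no reason to expect a cost of $JK$. Such costs have usually been justified through the strong exponential time hypothesis, which has recently been reported to be false; see [7]. We know of no lower bound for this scheduling problem beyond the sizes of its input and output.

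This paper gives unconditional bounds under Rayleigh fading, for schedulers with limited working memory and read-only access to the channels. Suppose that the delays are random and spread over $D$ samples, and that $J$, $D$, $K$ are polynomially related. With $\Omega(\log K)$ taps, a near-optimal scheduler whose memory is at most a small power of $K$ has a read–memory product of order at least $JD$. When $D$ is a fixed fraction of $K$, greedy water-filling is within a logarithmic factor of this bound. Two shortlisting schedulers show that both the dependence on $D$ and the condition on $L$ are right. With $\omega(\log K)$ taps and a fixed decision order, we also find the rate lost under a polynomially smaller budget. In that case, ignoring most of the users is asymptotically optimal.

Section II sets up the channel and scheduler models. Section III gives the lower bounds, and Section IV the matching schedulers. Examples and conclusions follow in Sections V and VI.

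## II. Modeling Preliminaries

Consider an access point serving $J$ users over subcarriers $k=1,\ldots,K$. User $j$ has a tap vector $\boldsymbol g_j=(g_{j,1},\ldots,g_{j,L})$, with $L\le K$. The delays $\tau_1,\ldots,\tau_L\in[0,D]$ are measured in samples, with $1\le D\le K$. The response and the gain on subcarrier $k$ are

$$H_{j,k}=\frac1{\sqrt L}\sum_{l=1}^L g_{j,l}\,e^{-2\pi\mathrm i\tau_lk/K},\qquad \gamma_{j,k}=|H_{j,k}|^2. \tag{1}$$

Three operating conditions are in force throughout.

oc-1) In each slot the $g_{j,l}$ are independent $\mathcal{CN}(0,1)$ variables. Across slots they are stationary and ergodic. The delays are fixed and known.

oc-2) The current channels are held in a read-only store. The scheduler has $S\ge\log_2K$ bits of working memory. It emits one final decision $(k,j(k))$ per subcarrier to a write-only output.

oc-3) The average sum-power budget is $KP$, with $P>0$ fixed. Limits are taken as $K\to\infty$, with $K^a\le J\le K^{1/a}$ for a fixed $a\in(0,1)$.

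A *$(T,S)$-scheduler* has $2^S$ states and takes $T$ steps per slot. In each step it selects a user, based on its state and the step number, and *reads* that user's entire tap vector. Based on these data, it then emits any number of decisions and changes state. Its rules are arbitrary measurable functions, which may also depend on the delays and on random coins independent of the channels. Its initial state in a slot may depend arbitrarily on past and present channels.

The scheduler is *tap-serial* if each read returns just one selected tap. It is *ordered* if the order in which it decides the subcarriers does not depend on the channels.

An ordinary program that runs in time $T$ with $S$ bits of memory is a tap-serial $(T,S)$-scheduler. If the store also holds precomputed gains, the program is still a $(T,S)$-scheduler. Greedy water-filling, with gains rounded to $O(\log K)$ bits, has $T=JK$ and $S=O(\log K)$.

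For a rate weight $w_j$ and a power price $\lambda$, the link quality indicator of [11] is

$$\varphi_j(\gamma)=\max_{p\ge0}\{w_j\ln(1+\gamma p)-\lambda p\}=w_j\psi(w_j\gamma/\lambda), \tag{2}$$

where $\psi(x)=\ln x-1+1/x$ for $x>1$, and $\psi(x)=0$ otherwise. A *winner* of a subcarrier is a user with the largest indicator on it.

The lower bounds concern the sum rate, so that $w_j=1$. Let $R^*$ be the optimal ergodic sum rate. Let $R$ be the rate of a given scheduler when its powers are set optimally, free of computational cost. The scheduler's *loss* is $\Delta=(R^*-R)/K$.

Write $\gamma_k^{\max}=\max_j\gamma_{j,k}$. By [11, Theorem 1], the optimum serves the winners with powers $[1/\lambda^*-1/\gamma_k^{\max}]^+$, where $\lambda^*$ makes their mean equal to $P$. In particular, $\lambda^*\le1/P$. With $\varphi(\gamma)=\psi(\gamma/\lambda^*)$, we have $R^*=K\lambda^*P+\mathbb E\sum_k\varphi(\gamma_k^{\max})$, whereas (2) gives $R\le K\lambda^*P+\mathbb E\sum_k\varphi(\gamma_{j(k),k})$. Hence

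$$\Delta\ge\frac1K\,\mathbb E\sum_{k=1}^K\big[\varphi(\gamma_k^{\max})-\varphi(\gamma_{j(k),k})\big]. \tag{3}$$

The expectation includes an average over slots, and our estimates will hold in every slot. Each summand is nonnegative. Since $\varphi'(\gamma)=(1-\lambda^*/\gamma)/\gamma$ for $\gamma>\lambda^*$,

$$\varphi(y)-\varphi(x)\ge\Big(1-\frac1{Px}\Big)\ln\frac yx,\qquad y\ge x\ge1/P. \tag{4}$$

*Notation:* Rates are in nats, $\|\cdot\|$ is the Euclidean norm, $[x]^+=\max(x,0)$, and $\tilde O(\cdot)$ hides a fixed power of $\ln K$.

## III. Lower Bounds on the Cost of Scheduling

This section bounds the loss in terms of the product $TS$.

### A. Frequency Selectivity

The correlation between subcarriers at distance $\delta$ is $C(\delta)=L^{-1}\sum_le^{-2\pi\mathrm i\tau_l\delta/K}$. The delays enter the bounds only through the following condition.

(A1) For an integer $1\le\Lambda\le K$ and a number $0\le\rho<1$, it holds that $|C(\delta)|\le\rho$ for every multiple $\delta$ of $\Lambda$ with $0<\delta<K$.

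Call each residue class of subcarriers modulo $\Lambda$ a *comb*, and put $N=\lfloor K/\Lambda\rfloor$. A comb has $N$ or $N+1$ subcarriers. Typical delays give a large $N$ even when there are few taps.

*Proposition 1:* Let the delays be drawn independently and uniformly from $[0,D]$. Each of the following holds with probability $1-o(1)$.

i) If $L\ge b\ln K$ for a constant $b>0$, then (A1) holds with $\Lambda=\lceil K/D\rceil$ and a constant $\rho=\rho(b)<1$. Here $N\ge\lfloor D/2\rfloor$.

ii) If $L/\ln K\to\infty$ and $D\ge K^a$, then (A1) holds with $\Lambda=\lceil (K/D)\ln K\rceil$ and $\rho=o(1)$. Here $N\ge\lfloor D/(2\ln K)\rfloor$.

*Proof:* See Appendix A. ∎

### B. Schedulers With Arbitrary Decision Order

Some decisions are cheap to make. After reading one user, a scheduler can give it the subcarriers on which its gain is far above $\ln J$, with little risk of error. The bound must therefore count only the other decisions.

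Put $u=\ln J+2$. A decision $(k,j)$ is *modest* if $\gamma_{j,k}\le u$. It is a *miss* if it is modest and $\gamma_k^{\max}>u+1$. The next lemma shows that users who have hardly been read turn a fixed fraction of the modest decisions into misses.

*Lemma 1:* There are absolute constants $c_0,\epsilon_0\in(0,1)$ with the following property. Assume (A1) with $\rho$ fixed, fix $\beta<(1-\rho)/(1+\rho)$, and let $K$ be large. Let $\mathcal K$ consist of $s\le J^\beta$ subcarriers of one comb. Give arbitrary fixed values to a set of taps, such that at least $J/4$ users have at most $L/\ln J$ fixed taps each. Then, over the remaining taps,

$$\Pr\Big\{\big|\{k\in\mathcal K:\gamma_k^{\max}>u+1\}\big|\le\epsilon_0s\Big\}\le e^{-c_0s}.$$

*Proof:* See Appendix B. ∎

When $s$ is a large multiple of $S$, this probability is small enough for a union bound over all memory states. This leads to the main result.

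*Theorem 1:* There is an absolute constant $c>0$ with the following property. Assume (A1) with $\rho$ fixed, fix $\beta<(1-\rho)/(1+\rho)$, and let $K$ be large. Consider a $(T,S)$-scheduler with $S\le\min\{J^\beta,cN\}$. If

$$TS\le cJN,$$

or if the scheduler is tap-serial and $TS\le cJNL/\ln J$, then $\Delta\ge c/\ln J$.

*Proof:* See Appendix C. ∎

The method of cutting a computation into stages, and taking a union bound over their initial states, is due to Borodin and Cook [5]. The closest earlier results are Beame's tradeoff for listing the unique elements of an array [4], and Abrahamson's tradeoffs for algebraic problems such as the Fourier transform [1]. As in [4], an output here can be invalidated by input that has not been read.

Those results do not cover the present problem. A scheduler need not compute any transform value, and it is judged only by its average rate. Moreover, the $K$ gains of a user depend on as few as $b\ln K$ random variables, and one read reveals them all. Lemma 1 handles this dependence using pairwise correlations alone.

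### C. Schedulers With a Fixed Decision Order

Ignoring a fixed fraction of the users also costs a loss of order $1/\ln J$. Since the rate per subcarrier grows like $\ln\ln J$ (cf. [10]), keeping only $J^\theta$ users costs about $\ln(1/\theta)$ nats. An ordered scheduler with the corresponding budget can do no better.

*Theorem 2:* Assume (A1) with $\rho=o(1)$, and fix $\theta\in(0,1)$. Every ordered $(T,S)$-scheduler with

$$S\le N/\ln^3K,\qquad (T+N)S\le NJ^{\theta+o(1)}$$

has $\Delta\ge\ln(1/\theta)-o(1)$.

*Proof:* See Appendix D. ∎

For $T\ge N$ in this range, the ratio $TS/N$ thus acts as the effective number of users, however adaptively the reads are chosen.

## IV. Scheduling With Shortlists

The schedulers of this section also allow unequal users. Let the gain of user $j$ be $\bar\gamma_j|H_{j,k}|^2$. Suppose that $w_j,\bar\gamma_j,\lambda\in[1/K,K]$ are fixed in advance, and are held in the store together with the delays. As a function of $y=|H_{j,k}|$, the indicator is $f_j(y)=\varphi_j(\bar\gamma_jy^2)$.

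Both schedulers bound each user's amplitude over a set of subcarriers by one number, and retain the users whose bounds are most promising.

*Lemma 2:* Let $\mathcal K$ be a set of subcarriers. For each $j$, let $B_j\ge0$ be a function of $\boldsymbol g_j$ such that

$$\Pr\{B_j>y\}\le Me^{-(1-x)y^2},\qquad y\ge0, \tag{5}$$

where $M\ge1$ and $0<x<1$. Shortlist the $Q=\lceil9MJ^x\ln K\rceil$ users with the largest $f_j(B_j)$, or all users if $Q>J$. Outside an event of probability at most $(|\mathcal K|+1)K^{-3}$, the following holds: if $|H_{j,k}|\le B_j$ for all $j$ and all $k\in\mathcal K$, then the shortlist contains a winner of every $k\in\mathcal K$.

*Proof:* See Appendix E. ∎

### A. Scheduling With Few Taps

The Cauchy–Schwarz inequality gives $|H_{j,k}|\le\|\boldsymbol g_j\|$ on the whole band. For $L<\ln J$, set $Q=\lceil9(e\ln J/L)^L\ln K\rceil$.

**Algorithm 1** One shortlist for the band:

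1) **scan** the users once, retaining the $Q$ users with the largest $f_j(\|\boldsymbol g_j\|)$, along with their taps.
2) **for** $k=1,\ldots,K$: evaluate the indicators of the retained users, and emit the best user.

### B. Scheduling With Any Number of Taps

Divide the band into *cells* of $W=\lceil K/(D\ln^2K)\rceil$ consecutive subcarriers, the last cell possibly being shorter. Set $Q=\lceil9e^2\ln K\rceil$, and choose an integer $1\le G\le D$.

**Algorithm 2** One shortlist per cell, for $G$ cells at a time:

1) **scan** the users once. For each of the $G$ cells, with first subcarrier $k_0$, retain the $Q$ users with the largest $f_j(|H_{j,k_0}|+1/\sqrt{\ln J})$. With each, retain the Taylor polynomial of $k\mapsto H_{j,k}$ about $k_0$ of degree $\lceil\ln K\rceil$.
2) **for** each $k$ in these cells: evaluate the indicators of that cell's retained users from their polynomials, and emit the best user.

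*Theorem 3:* For any delays in $[0,D]$, both algorithms can be implemented with $O(\log K)$-bit words so that, with probability $1-O(1/K)$, they emit a winner of every subcarrier. Both are ordered, and have the following costs.

i) For $L<\ln J$, Algorithm 1 uses $J$ reads, time $\tilde O(J+KQ)$, and $\tilde O(Q)$ bits. If $L=o(\ln K)$, then $Q=K^{o(1)}$.

ii) Algorithm 2 uses $\tilde O(JD/G)$ reads, time $\tilde O(K+JLD)$, and $O(G\ln^3K)$ bits.

In the sum-rate setting of Section II, both have $\Delta=o(1/\ln J)$.

*Proof:* See Appendix F. ∎

If the store holds the gains, as the operation count of [11] presumes, Algorithm 2 can look them up instead of using polynomials. It then evaluates $O(JD\ln^2K+K\ln K)$ indicators in place of $JK$. Discarding weak users [6] and grouping adjacent subcarriers [14] are established ways to reduce overhead at some cost in rate. Theorem 3 combines them so as to recover the exact allocation with high probability.

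### C. Optimality of the Schedulers

The preceding bounds match in the following sense.

*Theorem 4:* Consider the sum-rate setting with $D\ge K^a$, and with delays drawn independently and uniformly from $[0,D]$. Each of the following holds with probability $1-o(1)$ over the delays.

i) If $L=o(\ln K)$, a program with $K^{o(1)}$ bits of memory achieves $\Delta=o(1/\ln J)$ in time $(J+K)K^{o(1)}$.

ii) If $L=\Omega(\ln K)$, the least running time of a program that starts from the taps, has $K^{o(1)}$ bits of memory, and achieves $\Delta=o(1/\ln J)$, is $(K+JLD)K^{\pm o(1)}$.

iii) Let $L/\ln K\to\infty$, $T\ge D$, $\ln^4K\le S\le D/\ln^5K$, and $TS=DJ^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$. Then the least loss of an ordered $(T,S)$-scheduler is $\ln(1/\theta)+o(1)$.

*Proof:* See Appendix G. ∎

## V. Examples

The following examples are analytical, and use the sum-rate setting.

First let $J=K$ and $D=K/16$, with $L=\lceil\ln K\rceil$ random delays. The channel state has only $K\lceil\ln K\rceil$ entries. Nevertheless, Theorem 1 requires $TS=\Omega(K^2)$ of every scheduler with loss $o(1/\ln J)$ and memory at most a small power of $K$. Greedy water-filling has $TS=O(K^2\log K)$, so at most a logarithmic factor can be saved.

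Now reduce the number of taps slightly, to $\lceil\ln K/\ln\ln K\rceil$. Algorithm 1 then runs in time $K^{1+o(1)}$ with memory $K^{o(1)}$. The cost falls from nearly quadratic to nearly linear.

If instead $L=\lceil\ln^2K\rceil$, Theorem 4 iii) applies. With $S=\lceil\ln^4K\rceil$ bits and $K^{3/2}$ reads, the best ordered scheduler loses $\ln2+o(1)$ nats, or one bit, per subcarrier.

Finally, take consecutive delays $\tau_l=l-1$, where $L\ge K^a$ divides $K$. Then (A1) holds with $\Lambda=K/L$, $\rho=0$, and $N=L$. By Theorems 1 and 3, the least time for loss $o(1/\ln J)$, starting from the taps with $K^{o(1)}$ bits of memory, is $(K+JL^2)K^{\pm o(1)}$.

## VI. Conclusion

For Rayleigh channels with typical delays and schedulers with small memory, the cost of near-optimal OFDM allocation changes abruptly at $\Theta(\log K)$ taps. Below this order, almost linear time suffices. From this order on, the read–memory product is $JD$ up to polylogarithmic factors.

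The results are asymptotic, and the constants were not optimized. The lower bounds rely on limited memory and final decisions, and they say nothing about a scheduler that can store a word per subcarrier. The cost for such schedulers remains open, as does the validity of Theorem 2 for arbitrary decision orders.

## Appendix: Proofs

We use the following elementary fact about independent variables. If they are exposed one at a time, each being chosen from the values already seen, then the unexposed ones keep their original joint law conditionally on the exposed ones.

### A. Proof of Proposition 1

For i), put $\eta=1-\rho$ and fix $\delta\ge K/D$. Each phase $\xi_l=-2\pi\tau_l\delta/K$ is uniform on an interval of length at least $2\pi$. Its density modulo $2\pi$ is therefore at most $1/\pi$.

If $|C(\delta)|>1-\eta$, then one of $\lceil\pi/\eta\rceil$ equally spaced angles $\omega$ satisfies $\sum_l(1-\cos(\xi_l-\omega))<2\eta L$. Since $1-\cos\xi\ge2\xi^2/\pi^2$ on $[-\pi,\pi]$,

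$$\mathbb E\,e^{-(1-\cos(\xi_l-\omega))/\eta}\le\sqrt{\pi\eta/2}.$$

Markov's inequality now gives

$$\Pr\{|C(\delta)|>\rho\}\le\lceil\pi/\eta\rceil\big(e^2\sqrt{\pi\eta/2}\big)^L.$$

For a small enough $\eta=\eta(b)$, this is $O(K^{-2})$. A union bound over $\delta$ proves i).

For ii), $\delta\ge(K/D)\ln K$ implies $|\mathbb EC(\delta)|\le K/(\pi D\delta)\le1/\ln K$. By Hoeffding's inequality, the real and imaginary parts of $C(\delta)$ each deviate from their means by more than $2\sqrt{\ln K/L}=o(1)$ with probability at most $2K^{-2}$. Take a union bound again.

### B. Proof of Lemma 1

Put $v=u+1=\ln J+3$, and fix $\mathcal K'\subseteq\mathcal K$ of size $s'\ge s/2$. Consider a user for whom a fraction $x\le1/\ln J$ of the taps is fixed. Its response is $H_k=m_k+Z_k$, where $m_k$ is fixed and $(Z_k)$ is a centered circular Gaussian vector. Each $Z_k$ has variance $1-x$. By (A1), the covariances within the comb have magnitude at most $\rho+x$.

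For $\ln J\ge5$,

$$\Pr\{|Z_k|^2>v\}=e^{-v/(1-x)}\ge e^{-5}/J.$$

For $k\ne k'$, the covariance matrix of $(Z_k,Z_{k'})$ has eigenvalues at most $1+\rho$. Thus $|Z_k|^2+|Z_{k'}|^2$ is stochastically dominated by $1+\rho$ times a sum of two independent unit exponentials. Consequently,

$$\Pr\{|Z_k|^2>v,\ |Z_{k'}|^2>v\}\le(1+2v)J^{-2/(1+\rho)}.$$

Bonferroni's inequality and $s'\le J^\beta$ give, for large $K$,

$$\Pr\Big\{\max_{k\in\mathcal K'}|Z_k|^2>v\Big\}\ge\frac{s'}J\Big[e^{-5}-\frac{s'}2(1+2v)J^{-\frac{1-\rho}{1+\rho}}\Big]\ge\frac{e^{-5}s'}{2J}. \tag{6}$$

Anderson's inequality [2] states that $\Pr\{\boldsymbol Z+\boldsymbol m\in\mathcal A\}\le\Pr\{\boldsymbol Z\in\mathcal A\}$ for a centered Gaussian vector $\boldsymbol Z$, any fixed $\boldsymbol m$, and any convex set $\mathcal A=-\mathcal A$. Take $\mathcal A=\{\boldsymbol z:\max_{k\in\mathcal K'}|z_k|^2\le v\}$. It follows that (6) also holds for $H_k$, whatever the fixed taps are.

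There are at least $J/4$ such users, and they are independent. Hence

$$\Pr\{\gamma_k^{\max}\le v\ \ \forall k\in\mathcal K'\}\le\exp(-e^{-5}s'/8)\le e^{-2c_0s},\qquad c_0:=e^{-5}/32.$$

Choose $\epsilon_0\in(0,1/2)$ with binary entropy at most $c_0$ nats. The event in the lemma implies the event just bounded, for some $\mathcal K'$ of size $s-\lfloor\epsilon_0s\rfloor$. There are at most $e^{c_0s}$ such sets, which proves the lemma.

### C. Proof of Theorem 1

Fix the coins and a comb with $n\ge N$ subcarriers. Only decisions on this comb are counted below. Put

$$c=\min\{c_0/640,\ \epsilon_0/96\},\qquad s=\lceil4S/c_0\rceil,\qquad r=4s\le20S/c_0.$$

For large $K$ we have $r\le J/4$, and Lemma 1 applies to this $s$ with a slightly larger $\beta$.

1) *Stages and batches.* Cut the steps into stages of length $t$, the last possibly shorter. Take $t=\lfloor J/2\rfloor$ under the first hypothesis on $TS$, and $t=\lfloor JL/(2\ln J)\rfloor$ under the second. In either case, one stage exposes more than $L/\ln J$ taps of at most $J/2$ users. The number of stages is at most $3cN/S+1\le4cN/S$.

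Within each stage, divide the decisions into consecutive *batches* of exactly $r$, leaving fewer than $r$ over. In total, at most $4cNr/S\le n/8$ decisions are left over. Call a batch *rich* if it concerns $r$ distinct subcarriers and has at least $s$ modest decisions. Call it *lucky* if it is rich and has at most $\epsilon_0s$ misses.

2) *Lucky batches are unlikely.* Fix a stage number, a state, and a batch number. Run that stage from that state, whether or not the actual computation reaches it. If the batch is produced, also expose all taps of the at most $r$ users that it names.

The exposed values determine whether the batch is rich, and which of its decisions are modest. At least $J-J/2-r\ge J/4$ users have at most $L/\ln J$ exposed taps. If the batch is rich, apply Lemma 1 conditionally, with $\mathcal K$ the subcarriers of its first $s$ modest decisions. This shows that the batch is lucky with probability at most $e^{-c_0s}\le e^{-4S}$.

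There are at most $K^22^S\le2^{3S}$ choices of stage, state, and batch number. With probability $1-o(1)$, none of them gives a lucky batch. Every batch of the actual computation is among these choices, regardless of its initial state.

3) *Counting misses.* A decision that is not modest requires $\gamma_k^{\max}>u$, which has probability at most $Je^{-u}=e^{-2}$. By Markov's inequality, at least $n/2$ decisions are modest with probability at least $1-2e^{-2}$. For large $K$, this event and the event of part 2) hold together with probability at least $2/3$.

Suppose that both hold. At most $n/8$ modest decisions are left over, and at most $n/4$ lie in batches that are not rich. So at least $n/8$ lie in rich batches, and there are at least $n/(8r)$ rich batches. Each has more than $\epsilon_0s$ misses, for a total of at least $\epsilon_0n/32$.

Summing over combs and averaging over the coins, the expected number of misses is at least $\epsilon_0K/48$. By (4), each miss contributes at least $\varphi(u+1)-\varphi(u)\ge1/(2\ln J)$ to the sum in (3), for large $K$. Therefore $\Delta\ge\epsilon_0/(96\ln J)$.

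### D. Proof of Theorem 2

Fix $\theta<\theta_1<\theta_2<\theta_3<1$, the coins, and a comb. Put

$$r=\lceil S\ln^2K\rceil,\qquad s=\lceil r/\ln K\rceil,\qquad t=\lfloor J^{\theta_1}\rfloor.$$

For large $K$, the hypotheses give $r\le J^{\theta_1}$ and $T\le JK$, as well as $r=o(N)$ and $rT/t=o(N)$.

Divide the comb into *groups* of $r$ subcarriers that are consecutive in the decision order, leaving fewer than $r$ over. The groups do not depend on the channels. Say that user $j$ *peaks* at $k$ if $\gamma_{j,k}>\theta_2\ln J$.

1) *No user peaks often in a group.* Fix $z\in(\theta_1/\theta_2,1)$ and an integer $m$. The responses of one user on $m$ subcarriers of the comb have a covariance matrix with eigenvalues at most $1+m\rho=1+o(1)$. Thus $\mathbb E\exp(z\sum_k\gamma_{j,k})=O(1)$, where the sum runs over these subcarriers. The user peaks at all of them with probability $O(J^{-zm\theta_2})$.

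A union bound over users, groups, and $m$-subsets gives $O(JK\cdot J^{-m(z\theta_2-\theta_1)})$. This is $o(1)$ for a large enough constant $m$. So with probability $1-o(1)$, every user peaks fewer than $m$ times in every group.

2) *Short computations find few peaking users.* Fix a group, a step number, and a state. Run at most $t$ steps from there. Then expose, for each subcarrier of the group that was decided, the first user named for it.

At most $t+r$ users are exposed. In order of first exposure, their tap vectors are independent with the original law. Each peaks somewhere in the group with probability at most $rJ^{-\theta_2}$. For large $K$, the probability that at least $s$ of them do so is at most

$$\binom{t+r}{s}(rJ^{-\theta_2})^s\le\big(2eJ^{\theta_1-\theta_2}\ln K\big)^s\le e^{-s}\le e^{-S\ln K}.$$

There are at most $KT2^S$ choices of group, step, and state. With probability $1-o(1)$, this event occurs for none of them.

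3) *Counting peaks.* The *span* of a group consists of the steps from its first decision to its last. Consecutive spans share at most one step, so at most $T/t$ spans have more than $t$ steps. By parts 1) and 2), with probability $1-o(1)$ every other group has at most $ms$ decisions $(k,j)$ for which $j$ peaks at $k$. The number of such decisions on the comb is then at most

$$r+rT/t+ms(N+1)/r=o(N).$$

Also, $\Pr\{\gamma_k^{\max}\le\theta_3\ln J\}\le\exp(-J^{1-\theta_3})=o(1)$. All these estimates are uniform over combs and coins. Hence an expected fraction $1-o(1)$ of the subcarriers has both $\gamma_{j(k),k}\le\theta_2\ln J$ and $\gamma_k^{\max}>\theta_3\ln J$.

By (3) and (4), $\liminf\Delta\ge\ln(\theta_3/\theta_2)$. Let $\theta_2\downarrow\theta$ and $\theta_3\uparrow1$.

### E. Proof of Lemma 2

For $z\ge0$, let $y_j(z)$ be the largest $y$ with $f_j(y)\le z$. The expected number of indicators exceeding $z$ on a subcarrier is $F(z)=\sum_je^{-y_j(z)^2}$. This function is continuous and tends to zero as $z\to\infty$.

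If $F(0)\le3\ln K$, take $z=0$. Otherwise, choose $z$ with $F(z)=3\ln K$; a given subcarrier then has no indicator above $z$ with probability at most $K^{-3}$. In either case, outside an event of probability at most $|\mathcal K|K^{-3}$, every $k\in\mathcal K$ has either all its indicators equal to zero, or a winner whose indicator exceeds $z$. In the former case, every user is a winner. In the latter, the bound $|H_{j,k}|\le B_j$ gives $f_j(B_j)>z$ for the winner.

It remains to bound the number $X$ of users with $f_j(B_j)>z$. By (5) and Hölder's inequality,

$$\mathbb EX\le M\sum_j\big(e^{-y_j(z)^2}\big)^{1-x}\le MJ^xF(z)^{1-x}\le3MJ^x\ln K.$$

Since $X$ is a sum of independent Bernoulli variables, $\Pr\{X>Q\}\le\exp((e-1)\mathbb EX-Q)\le K^{-3}$. When $X\le Q$, all these users are shortlisted.

### F. Proof of Theorem 3

1) *Algorithm 1.* Take $B_j=\|\boldsymbol g_j\|$ and $x=L/\ln J$. Since $\mathbb Ee^{(1-x)B_j^2}=x^{-L}$, condition (5) holds with $M=x^{-L}$. Then $MJ^x=(e\ln J/L)^L$, and Lemma 2 applies to the whole band. Keeping the shortlist in a heap gives the stated costs. Finally, $MJ^x=J^{x\ln(e/x)}$, which is $K^{o(1)}$ when $x\to0$.

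2) *Algorithm 2.* Take $x=1/\ln J$ and $B_j=|H_{j,k_0}|+\sqrt x$. By the Cauchy–Schwarz inequality, $B_j^2\le|H_{j,k_0}|^2/(1-x)+1$. Hence (5) holds with $M=e$, and $MJ^x=e^2$.

Within a cell, $|2\pi\tau_l(k-k_0)/K|\le2\pi/\ln^2K$. So $H_{j,k}-H_{j,k_0}$ is a circular Gaussian with variance at most $4\pi^2/\ln^4K$. Its magnitude exceeds $\sqrt x$ with probability $K^{-\omega(1)}$. A union bound over users and subcarriers, together with Lemma 2 for each cell, shows that all shortlists contain the required winners with probability $1-O(K^{-2})$.

There are $O(D\ln^2K)$ cells, and hence $\tilde O(D/G)$ scans. Each user–cell pair takes $\tilde O(L)$ operations, and each subcarrier takes $\tilde O(1)$ more. A cell occupies $O(Q\ln K)$ words, or $O(\ln^3K)$ bits.

3) *Precision.* Outside an event of probability $K^{-\omega(1)}$, all taps have magnitude at most $K$. The Taylor error is then $K^{-\omega(1)}$, and every argument $\chi=w_j\bar\gamma_j|H_{j,k}|^2/\lambda$ of $\psi$ is at most $K^6$. The density of $\chi$ is at most $K^3$. Also, $\psi'(\chi)=(\chi-1)/\chi^2$ gives

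$$\psi(\chi+h)-\psi(\chi)\ge h^2/(2K^{12}),\qquad 1\le\chi\le\chi+h\le K^6.$$

Thus the probability that $\chi\le K^6$ and the indicator is positive and within $\zeta$ of a given number is at most $K^{O(1)}\sqrt\zeta$.

Take $\zeta=K^{-A}$ for a large constant $A$, and use the independence of the users. With probability $1-O(1/K)$, every positive indicator differs by more than $\zeta$ from all others on its subcarrier, and from the level $z$ of Appendix E. Errors below $\zeta/3$ then neither remove a winner with a positive indicator from the shortlist, nor change the final comparison. All quantities involved, and their Lipschitz constants, are polynomially bounded in $K$. Words of $O(\log K)$ bits therefore give this accuracy.

4) *Loss.* In the sum-rate setting, $\Pr\{\gamma_k^{\max}\ge1\}\ge1/2$ implies $1/\lambda^*\le2P+1$. Use the optimal powers when all decisions are correct, and zero power otherwise. The Cauchy–Schwarz inequality gives

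$$\Delta\le O(K^{-1/2})\,\big(\mathbb E[(\gamma_k^{\max}/\lambda^*)^2]\big)^{1/2}=O(K^{-1/2}\ln J)=o(1/\ln J).$$

### G. Proof of Theorem 4

Part i) follows from Theorem 3 i).

For ii), the upper bound is Theorem 3 ii) with $G=1$. For the lower bound, use Proposition 1 i) and fix any admissible $\beta>0$. A memory of $K^{o(1)}$ bits meets the restriction on $S$ in Theorem 1. The running time therefore exceeds $cJNL/(S\ln J)=JLD\,K^{-o(1)}$. Emitting the decisions also takes time at least $K$.

For iii), Proposition 1 ii) gives $\lfloor D/(2\ln K)\rfloor\le N\le D\le T$. The hypotheses of Theorem 2 follow, and with them the lower bound.

For the upper bound, run Algorithm 2 with $G=\lfloor S/\ln^4K\rfloor$ on the first $J'=\lfloor TS/(D\ln^AK)\rfloor=J^{\theta+o(1)}$ users. For a large enough constant $A$, this is an ordered $(T,S)$-scheduler. The best of $J'$ gains is below $\ln J'-\ln(2\ln K)$ with probability at most $K^{-2}$. Constant power $P$ therefore achieves $R/K\ge\ln(P\theta\ln J)-o(1)$.

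On the other hand, $1+\psi(x)\le\ln(x+e)$ for all $x\ge0$, and $\mathbb E\gamma_k^{\max}\le1+\ln J$. Using (2) with $\lambda=1/P$, and then Jensen's inequality,

$$R^*/K\le1+\mathbb E\psi(P\gamma_k^{\max})\le\ln\big(e+P(1+\ln J)\big)=\ln(P\ln J)+o(1).$$

Subtracting gives $\Delta\le\ln(1/\theta)+o(1)$.
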